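# A Metric Entropy Characterization of Holdout Reuse in Adaptive Statistical Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holdout sample of size $m$ can answer about $m^2$ adaptively chosen statistical queries, and in the worst case no more. De Stefani and Upfal proposed that the life of a holdout should depend on the complexity of the queries actually asked, measured on the sample. We determine this dependence at fixed accuracy and confidence, with no query class given in advance. Suppose the queries asked have empirical packing numbers $O(r^{-d})$ at radius $r$. If $d<2$, a sample of constant size answers infinitely many queries. If $d\ge2$, the optimal number is $m^{2+2/(d+1)}$, up to logarithmic factors. For a general regular packing bound $\Phi$ it is $m^2/r$, where $\Phi(r)=m^2r$. This rate is attained by an efficient procedure that does not know $\Phi$ and whose stopping rule is valid against every analyst. We also show that VC dimension $d\ge2$ permits $m^{2+\Theta(1/d)}$ queries, while small empirical Rademacher complexity gains at most logarithmic factors over $m^2$.

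## I. Introduction

When a family of hypotheses is fixed before the data are drawn, the sample size needed to evaluate it depends on its complexity and not on its size. In practice the family is built one query at a time, and each query is chosen after seeing the earlier answers. The general theory of this adaptive setting counts queries: $m$ observations support $\tilde\Theta(m^2)$ of them [2]–[5].

De Stefani and Upfal [1] suggested bringing complexity back into the analysis. Their procedure, RadaBound, tracks the empirical Rademacher complexity of the *realized family*, meaning the queries asked so far, and stops when it becomes large. This leads to a basic question. If the realized family turns out to be simple, how long can a holdout last?

**Our Results:** We answer the question in terms of the packing numbers of the realized family on the sample. The table gives the optimal number of queries, up to logarithmic factors.

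| Condition on the realized family | Number of queries |
|---|---|
| none [2]–[5] | $m^2$ |
| packing numbers at most $Cr^{-d}$, with $d<2$ | unlimited |
| packing numbers at most $Cr^{-d}$, with $d\ge2$ and $C\ge72$ | $m^{2+2/(d+1)}$ |
| VC dimension $1$ | unlimited |
| VC dimension $d\ge2$ | $m^{2+\Theta(1/d)}$, and at most $m^3$ |
| empirical Rademacher complexity $O(m^{-1/2})$ | $m^2$ |

Thus a simple realized family breaks the quadratic barrier by a polynomial factor. There is also a phase transition at dimension two, where the answer drops from infinity to $m^{8/3}$. The last row shows that the stopping rule of RadaBound is not valid, and that no other way of computing the answers can make it valid.

The proof has three parts:

1. A mechanism, NetBound, interpolates between its own earlier answers. At resolution $r$, it spends about $r$ on a query near an earlier one and about $1/r$ on a new one, from a budget of about $m^2$.
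2. A rounding mechanism can be exhausted only by a two-dimensional family of queries.
3. A matching attack runs many short fingerprinting codes in parallel. It amplifies their signal by repeating queries, which does not enlarge the realized family.

**Related Work:** Dwork et al. [2] and Bassily et al. [3] obtained the quadratic guarantee from differential privacy. Steinke and Ullman [5], building on Hardt and Ullman [4], showed that it is optimal on large domains. More queries are possible when few of them overfit a training set [6], when only the best score is tracked [7], [8], or when the analyst has limited memory [9]. Rogers et al. [10] validate proposed answers with a data-dependent stopping rule.

Mania et al. [11] use covering numbers to explain holdout reuse. Their adaptive bound covers every query that the analyst *might* ask, over all possible answers, and this family is independent of the sample. We constrain only the queries that *were* asked. Nikolov, Tang and Ullman [12] and Nikolov and Tang [13] study online private query release in terms of a factorization norm of the query matrix over the data universe. We know of no earlier tight bound in terms of the packing numbers of the realized family.

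Our stability analysis is a Hellinger version of the average leave-one-out stability of Feldman and Steinke [14]. Other borrowed ideas are credited where they are used.

**Paper organization:** Section II gives the model and the main theorem. Section III develops the stability tools, and Section IV analyzes NetBound. Section V treats dimension below two, and Section VI presents the matching attack. Section VII compares packing numbers with Rademacher complexity and VC dimension.

## II. The Realized Family

A mechanism holds $m$ independent observations $x_1,\dots,x_m$ from an unknown distribution $\mathcal D$. Write $\hat E[f]=\frac1m\sum_i f(x_i)$. We fix an accuracy $\epsilon\in(0,1/4]$ and a failure probability $\delta\in(0,1)$, and we take $m$ sufficiently large. Asymptotic notation may hide dependence on $\epsilon$, $\delta$ and $d$, and a tilde also hides powers of $\log m$.

**The process:** At step $t$ the analyst submits a query $f_t$ with values in $[0,1]$. The mechanism returns an answer $a_t$ or halts for good. The analyst sees the earlier answers and may know $\mathcal D$, but does not see the sample. The mechanism *fails at step $t$* if it gives no answer or if $|a_t-E_{\mathcal D}[f_t]|>\epsilon$.

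**Measuring complexity:** Let $\mathcal F_t=\{f_1,\dots,f_t\}$ and $\rho(f,g)=\hat E|f-g|$. The packing number $M(\mathcal F,r)$ is the largest size of a subset of $\mathcal F$ whose pairwise $\rho$-distances exceed $r$. A *profile* is a nonincreasing function $\Phi:(0,1]\to[1,\infty)$. We call $\mathcal F$ *$\Phi$-bounded* if $M(\mathcal F,r)\le\Phi(r)$ for every $r\in(0,1]$.

**Definition 1.** A mechanism *supports $k$ queries* for $\Phi$ if, for every distribution and every analyst,
$$\Pr\big(\exists t\le k:\ \mathcal F_t\text{ is }\Phi\text{-bounded and the mechanism fails at step }t\big)\le\delta .$$
Let $K_\Phi(m)$ be the supremum of the $k$ for which such a mechanism exists on every domain.

**Theorem 1.** *For all sufficiently large $m$, the following hold.*

*(a) If $\liminf_{r\to0}r^2\Phi(r)=0$, then $K_\Phi(m)=\infty$.*

*(b) Suppose that $\Phi$ is continuous, $r^2\Phi(r)$ is nonincreasing, and $\Phi(1)\ge72$. Let $r_m$ be the solution of $\Phi(r)=m^2r$. Then*
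$$\Omega\Big(\frac{m^2}{r_m\log^5m}\Big)\le K_\Phi(m)\le O\Big(\frac{m^2\log^5m}{r_m}\Big).$$

For $\Phi(r)=Cr^{-d}$ we have $r_m=(C/m^2)^{1/(d+1)}$, which gives the exponent $2+2/(d+1)$. In case (b) we always have $\Phi(r)\ge72/r^2$, and hence $r_m\ge m^{-2/3}$.

## III. Bounding the Generalization Error Using Hellinger Stability

For laws with densities $p$ and $q$, put $h(p,q)=\int(\sqrt p-\sqrt q)^2$.

Consider a mechanism that makes a bounded number of random *releases*, including its answers. For each $i$, suppose we have a *reduced* version of it that never reads $x_i$. Fix the sample and the history of queries and releases. Let $P$ and $P_i$ be the laws of the next release under the mechanism and under its $i$-th reduced version. The *cost* of that release is $\sum_ih(P,P_i)$.

**Lemma 1.** *Suppose that the expected total cost is at most $H$ for every sample and every deterministic analyst, and that always $|a_t-\hat E[f_t]|\le\epsilon/2$. Then the probability that some answer has error above $\epsilon$ is at most $(8/\epsilon)\sqrt{H/m}$.*

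The proof combines a Hellinger chain rule of a known type (see [15]) with the monitor argument of [3].

*Proof:* Fix the analyst's coins, the sample, and $i$. All expectations in this paragraph are under the real mechanism. Let $Y_t$ be the square root of the likelihood ratio, reduced over real, of release $t$. Let $Z_t=Y_1\cdots Y_t$, and let $h_t=h(P,P_i)$ for that release. Given the past,
$$E[1-Y_t]=h_t/2,\qquad E[(1-Y_t)^2]\le h_t .$$
Put $\psi(z)=(1-z)_+^2$. For $0\le z\le1$,
$$E\,\psi(zY_t)\le(1-z)^2+z(1-z)h_t+z^2h_t\le\psi(z)+h_t .$$
For $z>1$ the same final bound follows from $\psi(zY_t)\le(1-Y_t)^2$. So the final value $Z$ satisfies $E\,\psi(Z)\le H_i:=E\sum_th_t$. The total variation distance between the two transcripts is therefore
$$E(1-Z^2)_+\le2E(1-Z)_+\le2\sqrt{H_i}.$$

Now let the sample be random, and define a function $g$ from the transcript. If $a_t$ is the first answer with error above $\epsilon$, let $g=\pm(f_t-E_{\mathcal D}[f_t])$, with the sign of that error. If there is no such answer, let $g=0$.

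Under the $i$-th reduced version, $g$ is independent of $x_i$, so $g(x_i)$ has mean zero. Since $|g|\le1$, under the real mechanism $E\,g(x_i)\le4E\sqrt{H_i}$. Averaging over $i$ gives $E\,\hat E[g]\le4\sqrt{H/m}$. Finally, $\hat E[g]\ge\epsilon/2$ when some answer has error above $\epsilon$, and $\hat E[g]=0$ otherwise. ∎

**Two elementary releases:** Let $\xi$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L_2$ norm $\pi^2/4<3$. Hence
$$h(v+\sigma\xi,\ v'+\sigma\xi)\le3(v-v')^2/\sigma^2.\tag{1}$$
A chord is shorter than its arc, so for $\theta,\theta'\in[0,\pi/2]$,
$$h\big(\mathrm{Ber}(\sin^2\theta),\mathrm{Ber}(\sin^2\theta')\big)\le(\theta-\theta')^2.\tag{2}$$

**The soft minimum:** For real numbers $(u_g)_{g\in G}$ indexed by a finite set of queries, define
$$\operatorname{smin}u=-\frac1m\ln\sum_ge^{-mu_g},\qquad w_g=\frac{e^{-mu_g}}{\sum_{g'}e^{-mu_{g'}}}.$$
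The entropy of $w$ equals $m(\sum_gw_gu_g-\operatorname{smin}u)$ and is at most $\ln|G|$. Therefore
$$\operatorname{smin}u\le\min_gu_g\le\sum_gw_gu_g\le\operatorname{smin}u+\frac{\ln|G|}m.\tag{3}$$

**Lemma 2.** *Suppose that $|u^{(i)}_g-u_g|\le2|f(x_i)-g(x_i)|/m$ for all $i$ and $g$. Then $\Delta_i=|\operatorname{smin}u^{(i)}-\operatorname{smin}u|$ satisfies $\Delta_i\le2/m$ and*
$$\sum_i\Delta_i^2\le\frac{14}m\sum_gw_g\,\rho(f,g).$$

*Proof:* We have $m\Delta_i=\big|\ln\sum_gw_ge^{m(u_g-u_g^{(i)})}\big|\le2$. Put $y_g=|f(x_i)-g(x_i)|$. The logarithm is at least $-2\sum_gw_gy_g$ by Jensen's inequality. It is at most $7\sum_gw_gy_g$, because $e^{2y}\le1+7y$ on $[0,1]$. Thus $\sum_i\Delta_i\le7\sum_gw_g\rho(f,g)$. Multiplying by $\max_i\Delta_i\le2/m$ completes the proof. ∎

## IV. The NetBound Algorithm

Set $\Lambda=\lceil\log_2m\rceil$, $r_j=2^{-j}$ and $B=c_0\epsilon^2\delta^2m^2/\Lambda^3$, where $c_0\le1$ is a small absolute constant. The algorithm runs in phases. There is one phase for $J=0$, and one for each $J$ with
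$$m^{-3/4}\le r_J\le\epsilon/(32\Lambda).$$
So there are at most $\Lambda$ phases. Phase $J$ keeps nets $G_1,\dots,G_J$ of earlier queries, together with the answer $A(g)$ given to each stored query $g$.

**Computing the estimate:** The algorithm finds the finest net that is near the new query and extends the stored answers from that net. The extension is a smoothed variant of McShane's formula [16].

Nearness is decided by a randomized test $\mathrm{Far}(f,j)$. The test is true if $G_j$ is empty. Otherwise let $s=\operatorname{smin}_{g\in G_j}\rho(f,g)$, and let $y$ be $s/r_j-1$ clipped to $[0,1]$. The test is true with probability $\sin^2(\pi y^\Lambda/2)$. As in the sparse vector technique used in [6], essentially only the true outcomes are paid for.

**ALGORITHM 1: phase $J$ of NetBound.** Set $r=r_J$ and $W=0$, and start with empty nets. For each query $f$, draw a fresh $\xi$ and do the following.

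1. Set $j=J$. While $j\ge1$ and $\mathrm{Far}(f,j)$ is true, decrease $j$ by one.
2. If $j=0$, set $v=\hat E[f]$. Otherwise set
$$v=\operatorname{smin}_{g\in G_j}\Big\{A(g)+\hat E[f-g]+\frac r{r_j}\rho(f,g)\Big\}.$$
3. If $j=J$, answer $v+(\epsilon/4)\xi$. Otherwise answer $A(f):=v+r\xi$, and insert $f$ into $G_{j+1},\dots,G_J$.
4. Add $r/\epsilon^2+\sum_{l=j+1}^Jr_l/r^2$ to $W$.

**Stopping rule:** A phase ends as soon as $W\ge B$. The algorithm halts after its last phase. It evaluates queries only on the sample and takes time polynomial in $m$ per query.

Each insertion adds at least $1$ to $W$. Hence $|G_j|\le m^2$, and so $(\ln|G_j|)/m\le r$. By (3), the tests have two properties:

- A true test at level $j$ implies that $\rho(f,g)>r_j$ for all $g\in G_j$.
- A false test at level $j$ implies that $\rho(f,g)\le3r_j$ for some $g\in G_j$.

**Lemma 3.** *Every $g\in G_j$ satisfies $|A(g)-\hat E[g]|\le4jr$, and every answer is within $\epsilon/2$ of the empirical mean. When $j\ge1$, the weights of the soft minimum in step 2 satisfy $\sum_gw_g\rho(f,g)\le12\Lambda r_j$.*

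*Proof:* We use induction on the queries. For $j\ge1$, the terms in step 2 are
$$u_g=\hat E[f]+\big(A(g)-\hat E[g]\big)+(r/r_j)\rho(f,g).$$
The test at level $j$ was false, so $\min_gu_g-\hat E[f]\in[-4jr,(4j+3)r]$. By (3),
$$|v-\hat E[f]|\le(4j+3)r,$$
and this also holds for $j=0$. A newly stored value thus has error at most $4(j+1)r$, and it enters only nets of level at least $j+1$. This proves the first claim.

An answer has empirical error at most $7\Lambda r+\epsilon/4\le\epsilon/2$ if $J\ge1$, and at most $\epsilon/4$ if $J=0$.

Finally, (3) gives $\sum_gw_gu_g\le\hat E[f]+(4j+4)r$. Hence $(r/r_j)\sum_gw_g\rho(f,g)\le(8j+4)r\le12\Lambda r$. ∎

**Theorem 2.** *For every distribution and every analyst, with probability at least $1-\delta$ all answers of NetBound have error at most $\epsilon$. Moreover, for every $\Phi$ as in Theorem 1(b), NetBound supports $\Omega(m^2/(r_m\log^5m))$ queries.*

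*Proof:* The releases are the test outcomes and the answers. Together with the queries, they determine the nets, the stored values and $W$. The $i$-th reduced version omits $x_i$ from $\hat E$ and $\rho$, keeping the factor $1/m$. Below, $C$ denotes an absolute constant.

*Cost of an answer.* By Lemmas 2 and 3, the changes $\Delta_i$ in $v$ satisfy $\sum_i\Delta_i^2\le168\Lambda r_j/m$. This also holds for $j=0$, where $\Delta_i\le1/m$. By (1), the cost is at most $C\Lambda r/(\epsilon^2m)$ if $j=J$, and at most $C\Lambda r_{j+1}/(r^2m)$ if $j<J$. In both cases it is at most $C\Lambda/m$ times the increase in $W$.

*Cost of a test.* A test on an empty net costs nothing. Otherwise, omitting $x_i$ lowers $s$ by some $\Delta_i\le2/m\le r_j$. If $s\ge3r_j$, every version of the test is surely true, and the cost is zero. If $s<3r_j$, then (3) and Lemma 2 give $\sum_i\Delta_i^2\le56r_j/m$. By (2), the cost is then at most $C\Lambda^2y^{2\Lambda-2}/(mr_j)$.

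The test is true with probability $p\ge y^{2\Lambda}$. Treating $y\ge1/2$ and $y<1/2$ separately gives $y^{2\Lambda-2}\le4(p+m^{-2})$. So the cost is at most
$$\frac{C\Lambda^2}m\cdot\frac{p+m^{-2}}{r_j}.$$
A true outcome adds $r_j/r^2\ge1/r_j$ to $W$, which pays for the term $p/r_j$ in expectation. The terms $m^{-2}/r_j$ of one query sum to at most $2/(m^2r)\le r$, and every query adds at least $r$ to $W$.

*Validity.* Each phase ends with $W\le B+\epsilon^{-2}+m^{3/2}\le2B$. The expected total cost is therefore at most $C\Lambda^3B/m=Cc_0\epsilon^2\delta^2m$. For small $c_0$, Lemmas 1 and 3 give the first claim.

*Number of queries.* The members of $G_j$ are more than $r_j$ apart. While the realized family is $\Phi$-bounded, we thus have $|G_j|\le\Phi(r_j)\le(r/r_j)^2\Phi(r)$. After $t$ queries of a phase,
$$W\le\frac{tr}{\epsilon^2}+\frac{2\Phi(r)}r.$$
For $r\ge r_m$ we have $\Phi(r)/r\le m^2(r_m/r)^3$. Let $C_1^3=4/(c_0\epsilon^2\delta^2)$, and take the power of two $r\in[C_1\Lambda r_m,2C_1\Lambda r_m)$.

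If $r\le\epsilon/(32\Lambda)$, then some phase uses this $r$. In that phase $2\Phi(r)/r\le B/2$, so it lasts at least $\epsilon^2B/(2r)$ queries. Otherwise $r_m=\Omega(\Lambda^{-2})$, and phase $0$ lasts at least $\epsilon^2B$ queries. Both quantities are $\Omega(m^2/(r_m\Lambda^5))$. ∎

## V. Unlimited Reuse Below Dimension Two

We first need a consequence of the standard Rademacher bounds [17, Ch. 26], for a sequence that does not depend on the sample. For a block $T$ of observations, $\hat E_T$ denotes the mean over $T$.

**Lemma 4.** *Fix queries $\varphi_1,\varphi_2,\dots$ and numbers $\tau\in(0,1)$ and $M_0\ge1$. Let $T$ be a sample of size $n\ge512\tau^{-2}\ln(2M_0)$. With probability at least $1-2e^{-n\tau^2/32}$, the following holds for all $t$. If $\{\varphi_1,\dots,\varphi_t\}$ has packing number at most $M_0$ at radius $\tau/16$ on $T$, then $|\hat E_T[\varphi_t]-E_{\mathcal D}[\varphi_t]|\le\tau$.*

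*Proof:* Let $\hat R_t=E_\sigma\max_{l\le t}|\frac1n\sum_i\sigma_i\varphi_l(x_i)|$, where the sum runs over $T$ and the $\sigma_i$ are independent uniform signs. Let $t^*\le\infty$ be the first $t$ with $E\hat R_t>\tau/4$.

By symmetrization and McDiarmid's inequality, all queries before $t^*$ have error at most $\tau$, except with probability $e^{-n\tau^2/2}$. If $t^*$ is finite, McDiarmid's inequality also gives $\hat R_{t^*}>\tau/8$, except with probability $e^{-n\tau^2/32}$.

A maximal packing is a cover. So the packing condition at $t$ and Massart's lemma give
$$\hat R_t\le\tau/16+\sqrt{2\ln(2M_0)/n}\le\tau/8.$$
Since $\hat R_t$ is nondecreasing, this forces $t<t^*$. ∎

**The mechanism:** Assume the hypothesis of Theorem 1(a), and put $\gamma=\epsilon/8$. Choose $r\le\gamma/10$ with $r^2\Phi(r)<\gamma^2/400$. Set $Q=\lfloor\gamma/(10r)\rfloor$ and $\tau=\gamma/(10Q)$. Then $\tau\ge r$ and $Q\ge\gamma/(20r)$, so
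$$\Phi(\tau)<Q^2.\tag{4}$$
Split the sample into the following blocks:

- $Q$ blocks $U_i$, each of size $\lfloor m/(3Q)\rfloor$;
- $Q^2$ blocks $T_{ij}$, each of size $\lfloor m/(3Q^2)\rfloor$;
- a remainder $V$ of size at least $m/3$, which is never read.

The mechanism passes through epochs $(i,j)\in[Q]^2$ in lexicographic order, and halts after the last one. On a query $f$ in epoch $(i,j)$, it computes $v=\hat E_{T_{ij}}[f]$ and the punctured grid
$$\Gamma(f)=\big\{y\in j\gamma/Q+\gamma\mathbb Z:\ |y-\hat E_{U_i}[f]|\ge2\gamma\big\}.$$
If $v$ is more than $\tau$ from $\Gamma(f)$, it answers with $v$ rounded down to $\Gamma(f)$. Otherwise it answers $v$, calls $f$ the *witness* of the epoch, and moves to the next epoch.

Rounding to shifted grids is familiar from replicable algorithms [18]. Here the shift $j$ supplies one dimension, and the puncture supplies the second.

*Proof of Theorem 1(a):* The number $Q$ does not depend on $m$. We first show that two events have probability $1-o(1)$.

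*First event: $|v-E_{\mathcal D}[f_t]|\le\tau$ whenever $\mathcal F_t$ is $\Phi$-bounded.* Fix an epoch $(i,j)$, the analyst's coins, and all blocks other than $T_{ij}$. These determine the history before the epoch. If the epoch is reached, let $\varphi_1,\varphi_2,\dots$ be the queries that the analyst would ask if the epoch never ended and each answer were the true mean rounded down to $\Gamma$. This sequence does not depend on $T_{ij}$.

Apply Lemma 4 with $M_0=\Phi(\tau/(64Q^2))$. Since $|T_{ij}|\ge m/(4Q^2)$, every $\Phi$-bounded family meets its packing condition. Suppose that the real queries of the epoch have been $\varphi_1,\dots,\varphi_l$, and that the realized family is $\Phi$-bounded. Then $v$ is within $\tau$ of the true mean of $\varphi_l$. If the epoch continues, these two numbers round to the same point, so the next query is $\varphi_{l+1}$. Induction and a union bound over the epochs prove the claim.

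*Second event: the witness of each epoch $(i,j)$ has its means on $V$ and on every $U_{i'}$ with $i'>i$ within $\tau$ of its true mean.* The witness is independent of these blocks, so this follows from Hoeffding's inequality and a union bound.

Assume both events, and consider a step at which the realized family is $\Phi$-bounded. The gaps of $\Gamma$ are at most $5\gamma$, so an answer has error at most $5\gamma+\tau\le\epsilon$. It remains to show that the mechanism has not halted. We claim that any two witnesses so far are more than $\tau$ apart. Note that for each witness $f$, the mean $\hat E_V[f]$ is within $3\tau$ of $\Gamma(f)$.

- Let $f$ and $g$ come from epochs with the same $i$. Their grids are at least $\gamma/Q=10\tau$ apart. So $|\hat E_V[f-g]|\ge4\tau$, and $\rho(f,g)\ge4\tau/3$.
- Let $g$ have first index $i$ and $f$ have first index $i'>i$, and put $U=U_{i'}$. Then $|\hat E_U[g]-\hat E_V[g]|\le2\tau$, while the puncture gives $|\hat E_U[f]-\hat E_V[f]|\ge2\gamma-3\tau$. Hence $|\hat E_U[f-g]|+|\hat E_V[f-g]|\ge\gamma$. Both blocks have at least $m/(4Q)$ points, so $\rho(f,g)\ge\gamma/(4Q)>\tau$.

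By (4), there are fewer than $Q^2$ witnesses, so the last epoch has not ended. ∎

## VI. A Matching Attack

In the attacks we clip answers to $[0,1]$ and treat a missing answer as $0$. An error above $\epsilon$ after these changes is a failure of the original mechanism.

### A. A tracing game

The following game is a version of the interactive Tardos code [19], [5], with the prior of [20] and an added block structure.

Fix integers $N\ge3$ and $1\le n,s\le N$, and set
$$L=\lceil10\ln N\rceil,\qquad T=1600\,ns^2L^3.$$
Fix maps $c_1,\dots,c_T:[N]\to[n]$ and a set $S\subseteq[N]$ with $|S|\le s$. Every point starts alive, with score zero. Round $t$, with alive set $A_t$, has three steps.

1. Draw $w\in[n]$ and $y\in[-L,L]$ uniformly. Put $p=1/(1+e^{-y})$, and draw independent $z_i\sim\mathrm{Ber}(p)$. Let $\beta_t(i)$ be $1$, $z_i$ or $0$ according as $c_t(i)<w$, $c_t(i)=w$ or $c_t(i)>w$. The *column* is $b_t=\beta_t\mathbf 1_{A_t}$.
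2. A responder, who knows $S$ and all earlier rounds, sees $b_t$ only on $S$ and replies $a_t\in[0,1]$.
3. Each alive $i$ with $c_t(i)=w$ adds $a_t(z_i-p)$ to its score. A point is removed once its score reaches $40sL^2$.

The responder makes a *mistake* if $b_t=0$ and $a_t>1/3$, or if $b_t=\mathbf 1_{A_t}$ and $a_t<2/3$. Steps 1 and 3 do not require knowing $S$.

**Lemma 5.** *With probability at least $1-N^{-8}$, no point outside $S$ is removed, and the responder makes a mistake within the $T$ rounds.*

*Proof:* We use Freedman's inequality [21]. Consider a martingale that starts at zero, has increments bounded by $a$ in absolute value, and has total conditional variance at most $V$. It ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2ax/3))$.

Fix the responder's coins. The score of a point outside $S$ is a martingale with $a=1$ and $V=T/(4n)=400s^2L^3$. So that point is removed with probability at most $e^{-L}$.

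Next consider the total score of $S$, which never exceeds $41s^2L^2$. Given the past, let $F_w(p)=E[a_t\mid w,p]$. Differentiating the product measure gives
$$\frac{d}{dy}F_w(p)=E\Big[a_t\sum_{i\in S\cap A_t,\ c_t(i)=w}(z_i-p)\ \Big|\ w,p\Big].$$
At $y=-L$ and $y=L$, the value of $F_w$ is within $se^{-L}$ of $F_w(0)$ and $F_w(1)$, respectively. Also $F_w(1)=F_{w+1}(0)$. Averaging over $y$ and $w$, the expected increase of the total score is at least
$$\frac{F_n(1)-F_1(0)-2nse^{-L}}{2nL}.$$
Here $F_1(0)$ and $F_n(1)$ are the replies that the columns $0$ and $\mathbf 1_{A_t}$ would receive. Call the round *bad* if either reply would be a mistake. The expected increase is at least $1/(8nL)$ in a round that is not bad, and at least $-1/(nL)$ in a bad round.

Each of these two columns occurs with probability at least $\frac1{4n}(1-Ne^{-L/2})\ge\frac1{5n}$. So the probability of $5nL$ bad rounds without a mistake is at most $e^{-L}$.

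If there are fewer bad rounds, the expected increases sum to at least $200s^2L^2-6$. The total score then falls short of this sum by more than $100s^2L^2$. Freedman's inequality, with $a=2s$ and $V=Ts/(4n)=400s^3L^3$, bounds the probability of this by $e^{-L}$.

The exceptional probabilities sum to at most $(N+2)e^{-L}\le N^{-8}$. ∎

### B. Parallel codes with repeated queries

**Theorem 3.** *Let $q$ be an integer with $4\le q\le m^{3/4}$, and let $L=\lceil10\ln(20m)\rceil$. There are a finite domain and a number $k=O(qm^2L^4)$ with the following property. For every mechanism there are a distribution and an analyst asking binary queries such that, with probability $1-o(1)$, the mechanism fails within $k$ steps and*
$$M(\mathcal F_k,r)\le\frac{36}{r^2}+\frac{14400\,m^2L^3}q\,\mathbf 1[r<4/q]\qquad\text{for all }r\in(0,1].\tag{5}$$

*Proof:* Let $N=20m$ and $\Omega=[q]\times[N]$. Call $\{w\}\times[N]$ *window $w$*.

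*Hiding unsampled points.* We use the one-time pad of [4]. The domain is $\Omega\times\{0,1\}^k$. Draw independent uniform keys $\kappa_\omega\in\{0,1\}^k$, and let $\mathcal D$ be uniform on the pairs $(\omega,\kappa_\omega)$. To ask $b:\Omega\to\{0,1\}$ at step $t$, the analyst submits
$$f_t(\omega,y)=b(\omega)\oplus\kappa_{\omega,t}\oplus y_t.$$
This agrees with $b$ on the support of $\mathcal D$, and at an unsampled $\omega$ it shows only a fresh fair coin. So the mechanism can be simulated from the values of $b$ at the sampled points. The keys can be fixed at the end by averaging.

By Chernoff's bound, with probability $1-o(1)$ every window holds at most $2m/q$ observations. We condition on such a sample of points of $\Omega$.

*The analyst.* Each window $w$ runs its own tracing game, with $n=1$, $s=\lceil2m/q\rceil$ and $T=1600s^2L^3$. Let $A^w$ be its alive set and $b^w$ its current column, extended by zero outside the window. Define
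$$g_0=0,\qquad g_w=\mathbf 1_{A^1\cup\dots\cup A^w},\qquad h_w=g_{w-1}+b^w\qquad(1\le w\le q).$$
A *sweep* asks these $2q+1$ queries in uniformly random order. Write $a(\cdot)$ for the answers. Over the $l$ sweeps since its current column was drawn, window $w$ accumulates
$$D_w=\sum\big(a(g_w)-a(g_{w-1})\big),\qquad H_w=\sum\big(a(h_w)-a(g_{w-1})\big).$$
If $D_w>4\sqrt{lL}$ after a sweep, the window gives its game the reply $\mathbf 1[H_w>D_w/2]$ and draws the next column.

The analyst performs $R=226q^2LT$ sweeps, so $k=(2q+1)R$. It stops early if some game receives $T$ replies.

*The replies contain no mistake.* Suppose $b^w=0$. Then $h_w$ and $g_{w-1}$ are the same function. Since the order is random, $H_w$ is a martingale with increments in $[-1,1]$. If $b^w=\mathbf 1_{A^w}$, the same is true of $D_w-H_w$.

Apply Azuma's inequality with a union bound over windows, starting sweeps and lengths. These martingales stay below $2\sqrt{lL}$, except with probability $2qR^2e^{-2L}=o(1)$. When a reply is made, $2\sqrt{lL}<D_w/2$. So the column $0$ gets the reply $0$, and the column $\mathbf 1_{A^w}$ gets the reply $1$.

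*No game finishes.* For game $w$, let $S$ be the set of sampled points in its window. The mechanism, the sweeps and the other games together form a legitimate responder. Let this responder reply $0$ in any rounds left after the analyst stops.

By Lemma 5, with probability $1-o(1)$ every game contains a mistake and removes only sampled points. The actual replies contain no mistake, so each game receives fewer than $T$ of them. Thus all $R$ sweeps take place, using at most $qT$ columns.

*Some answer is wrong.* At most $m$ points are removed, so always $E_{\mathcal D}[g_q]\ge0.95$. Suppose all answers are accurate. Then each sweep contributes $a(g_q)-a(g_0)\ge1/3$ to $\sum_wD_w$.

A column used for $l\ge1$ sweeps ends with $D_w\le4\sqrt{(l-1)L}+1\le5\sqrt{lL}$. The lifetimes of all columns sum to $qR$. By Cauchy–Schwarz,
$$R/3\le5\sqrt{L\cdot qT\cdot qR}.$$
This gives $R\le225q^2LT$, a contradiction.

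*Packing numbers.* The set $A=\bigcup_wA^w$ only shrinks. Divide time into at most $3/r$ periods according to the value of $\lfloor2\hat E[\mathbf 1_A]/r\rfloor$. Within a period, $A$ changes by empirical mass less than $r/2$. We partition the queries into classes of diameter at most $r$.

- If $r\ge4/q$, group the indices $0,\dots,q$ into at most $9/r$ runs of length at most $\lfloor rq/4\rfloor$. The windows in a run have empirical mass at most $r/2$. Classifying by period and run gives at most $27/r^2$ classes.
- If $r<4/q$, classify $g_w$ by index and period, and $h_w$ by index, period and column. For fixed $w$, at most $3/r+T$ pairs of period and column occur. So there are at most $3(2q+1)/r+qT\le36/r^2+qT$ classes.

Since $s\le3m/q$, we have $qT\le14400m^2L^3/q$, which proves (5). ∎

*Proof of Theorem 1(b):* Theorem 2 gives the lower bound on $K_\Phi(m)$. For the upper bound, take $q=\lceil80L/r_m\rceil$, which is at most $m^{3/4}$ for large $m$. For $r<4/q$,
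$$\Phi(r)\ge(qr_m/4)^2\,\Phi(r_m)=\frac{m^2(qr_m)^3}{16q}\ge\frac{32000\,m^2L^3}q.$$
Also $\Phi(r)\ge72/r^2$ for every $r$. Each term of (5) is therefore at most $\Phi(r)/2$. So the attack is $\Phi$-bounded, and it uses $O(m^2L^5/r_m)$ queries. ∎

## VII. Comparison with Rademacher Complexity and VC Dimension

### A. Rademacher complexity

**Corollary 1.** *On a suitable finite domain, every mechanism can be made to fail, with probability $1-o(1)$, by $O(m^2\log^5m)$ queries whose empirical Rademacher complexity is $O(m^{-1/2})$.*

*Proof:* Apply Theorem 3 with $q=\lceil\ln m\rceil$. For binary queries the empirical $L_2$ distance is $\sqrt\rho$. Dudley's entropy integral [22] bounds the empirical Rademacher complexity by
$$\frac C{\sqrt m}\int_0^1\sqrt{1+\ln M(\mathcal F_k,u^2)}\,du.$$
By (5), the integral is $O(1+\sqrt{(\ln m)/q})=O(1)$. ∎

Apply the corollary to the mechanism that always returns empirical means. The resulting queries are independent of the random signs used by RadaBound. By Markov's inequality, with probability $1-o(1)$ its complexity estimate stays below $\epsilon/4$, and then its stopping rule is never triggered. So RadaBound returns a wrong answer with probability $1-o(1)$.

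The guarantee in [1, Sec. IV] therefore does not hold as a bound on the probability of a wrong answer. Its derivation applies a uniform convergence bound for a fixed family to $\mathcal F_k$, which depends on the sample.

### B. VC dimension

Define $K^{\mathrm{VC}}_d(m)$ as in Definition 1, with $\Phi$-boundedness replaced by the condition that $\mathcal F_t$ is binary and has VC dimension at most $d$ on the whole domain.

**Theorem 4.** *For large $m$, $K^{\mathrm{VC}}_1(m)=\infty$. For every fixed $d\ge2$,*
$$\tilde\Omega\big(m^{2+2/(d+1)}\big)\le K^{\mathrm{VC}}_d(m)\le\tilde O\big(m^{2+\min\{1,\,300/d\}}\big).$$

The upper bound needs tracing games whose columns have small VC dimension.

**Lemma 6.** *Fix an integer $\ell\ge10$. For large $N$ and $n=\lceil2N^{9/\ell}\rceil$, there are maps $c_1,\dots,c_{N^4}:[N]\to[n]$ such that every sequence $(\beta_t)$ they can generate has VC dimension less than $30\ell$.*

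*Proof:* Draw independent standard Gaussian vectors $u_i,v_t\in\mathbb R^{3\ell}$. Cut $[-N^{1/\ell},N^{1/\ell}]$ into $n$ equal intervals, and let $c_t(i)$ be the index of the interval containing $\langle v_t,u_i\rangle$. With probability $1-o(1)$, all these inner products are in range.

Let $I\subseteq[N]$ have size $\ell$. The Gram determinant $\Delta_I$ of $(u_i)_{i\in I}$ is a product of independent $\chi^2_\nu$ variables with $\nu\ge2\ell+1$. Each satisfies
$$E(\chi^2_\nu)^{-\ell}=\prod_{j=1}^\ell(\nu-2j)^{-1}\le1.$$
So $\Pr(\Delta_I<N^{-2})\le N^{-2\ell}$.

Condition on the $u_i$, with $\Delta_I\ge N^{-2}$. The vector $(\langle v_t,u_i\rangle)_{i\in I}$ has density at most $N$. Its coordinates all lie in one interval with probability at most $n\cdot N\cdot N^{-8}\le N^{-6}$. This happens for $\ell$ or more values of $t$ with probability at most $N^{-2\ell}$. By a union bound over $I$, we can fix the vectors so that, for every $I$, fewer than $\ell$ of the maps are constant on $I$.

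Now let $Y\subseteq[N]$ have size $30\ell$. It has at most $(30e)^\ell<2^{7\ell}$ subsets of size at most $\ell$. So in all but $\ell2^{7\ell}$ rounds, the selected block contains fewer than $\ell$ points of $Y$. In those rounds, $\beta_t$ restricted to $Y$ is an affine halfspace together with fewer than $\ell$ extra points.

Halfspaces have VC dimension $3\ell+1\le4\ell$. By Sauer's lemma they give at most $(30e/4)^{4\ell}<2^{18\ell}$ patterns on $Y$. The total number of patterns is at most $2^{25\ell}+\ell2^{7\ell}<2^{30\ell}$. ∎

*Proof of Theorem 4:* Haussler [23] proved that a family of VC dimension $d$ has $M(\mathcal F,r)\le e(d+1)(2e/r)^d$ on every sample. Theorem 1 then gives the case $d=1$ and the lower bound.

For the upper bound, run one tracing game with $N=20m$ and $s=m$. On the domain $[N]\times\{0,1\}^T$, let $\mathcal D$ be uniform on the pairs $(i,\kappa_i)$, with uniform random keys. The one-time pad would create large VC dimension, so we truncate it:
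$$f_t(i,y)=\begin{cases}b_t(i)\oplus\kappa_{i,t}\oplus y_t&\text{if }i\in A_t\text{ and }y_l=\kappa_{i,l}\text{ for all }l<t,\\0&\text{otherwise.}\end{cases}$$

A responder can simulate the mechanism, with $S$ the set of sampled indices. It draws the keys of $S$ at the start. For $i\notin S$, it draws the bit $b_t(i)\oplus\kappa_{i,t}$ uniformly, and recovers $\kappa_{i,t}$ after the round, when it learns $b_t$.

By Lemma 5, with probability $1-o(1)$ there is a mistake, and at least $95\%$ of the points stay alive. Such a mistake is an error above $1/4$. So the mechanism fails within $T=\tilde O(nm^2)$ queries. As before, the keys can be fixed by averaging.

We claim that $\mathrm{VC}(\{f_t\})\le\mathrm{VC}(\{\beta_t\})+1$. The *exit time* of $x=(i,y)$ is the first $t$ with $i\notin A_t$ or $y_t\ne\kappa_{i,t}$. Before that time $f_t(x)=\beta_t(i)$, and after it $f_t(x)=0$.

Let $Y$ be shattered by $\{f_t\}$. If no point of $Y$ exits, then $\{\beta_t\}$ shatters $Y$. Otherwise let $x\in Y$ have the earliest exit time $t_0$. Every pattern with a $1$ at $x$ occurs by time $t_0$. There are three cases.

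- No other point of $Y$ exits at $t_0$. Then $\{\beta_t\}$ shatters $Y\setminus\{x\}$.
- Another point $x'$ exits at $t_0$, and $f_{t_0}$ vanishes at one of the two, say $x$. Then every pattern with a $1$ at $x$ occurs before $t_0$, so $\{\beta_t\}$ shatters $Y\setminus\{x\}$.
- Another point $x'$ exits at $t_0$, and $f_{t_0}(x)=f_{t_0}(x')=1$. Then every pattern with exactly one $1$ on $\{x,x'\}$ occurs before $t_0$. These patterns shatter $Y\setminus\{x\}$.

This proves the claim.

Take $n=N$ and $c_t(i)=i$. Each $\beta_t$ is then an initial segment, so the attack has VC dimension at most $2$ and uses $\tilde O(m^3)$ queries. For $d\ge300$, use Lemma 6 with $\ell=\lfloor d/30\rfloor$, noting that $n\le N$ and $T\le N^4$ for large $m$. That attack has VC dimension at most $30\ell\le d$ and uses $\tilde O(m^{2+9/\ell})$ queries, where $9/\ell\le300/d$. ∎

## VIII. Conclusion

The complexity of the queries actually asked does govern the life of a holdout, as De Stefani and Upfal anticipated. The relevant quantity is the packing number, whereas uniform convergence depends on its logarithm. Below dimension two the holdout lasts forever. From dimension two onward it lasts for $\tilde\Theta(m^2/r_m)$ queries, and one efficient mechanism attains this for all the profiles in Theorem 1(b).

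We have not optimized the dependence on $\epsilon$ and $\delta$. Like the attacks in [4], [5], ours use a very large domain and an analyst who knows the distribution. For VC dimension, Theorem 4 determines the excess of the exponent over $2$ only up to a constant factor, and its exact value remains open.

## References

[1] L. De Stefani and E. Upfal, "A Rademacher complexity based method for controlling power and confidence level in adaptive statistical analysis," DSAA, 2019. arXiv:1910.03493.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," STOC, 2016.

[4] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," FOCS, 2014.

[5] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," COLT, 2015.

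[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," NeurIPS, 2015.

[7] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," ICML, 2015.

[8] Y. Allouah and J. Duchi, "How reusable are benchmarks with richer feedback?" arXiv:2609.32109, 2026.

[9] T. Zrnic and M. Hardt, "Natural analysts in adaptive data analysis," ICML, 2019.

[10] R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth, "Guaranteed validity for empirical approaches to adaptive data analysis," AISTATS, 2020.

[11] H. Mania, J. Miller, L. Schmidt, M. Hardt, and B. Recht, "Model similarity mitigates test set overuse," NeurIPS, 2019.

[12] A. Nikolov, H. Tang, and J. Ullman, "Online matrix factorization, online private query release, and online discrepancy minimization," arXiv:2605.08358, 2026.

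[13] A. Nikolov and H. Tang, "Private online release of adaptive linear queries," arXiv:2611.05602, 2026.

[14] V. Feldman and T. Steinke, "Calibrating noise to variance in adaptive data analysis," COLT, 2018.

[15] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," NeurIPS, 2024.

[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[18] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," STOC, 2022.

[19] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, vol. 55, 2008.

[20] N. Peter, E. Tsfadia, and J. Ullman, "Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes," COLT, 2024.

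[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[22] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, 1967.

[23] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.
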